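# How Much Does Stocking by Popularity Lose? Warehouse Assortment Selection with Independent but Unranked Utilities

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A warehouse stocks $K$ of $N$ products to minimize the probability that an order cannot be filled completely. Li, Lin and Liu (2024) prove that stocking the most popular products is optimal when product utilities are independent and ranked by stochastic dominance. We ask what independence guarantees without the ranking. **Methodology/results:** Suppose first that all customers intend to buy $L$ products and share a constant outside option. The worst-case ratio of popularity to the optimum is then $(1+o(1))\sqrt{L/\ln L}$ as $L\to\infty$. For fixed $L$ and optimal miss probability at most $p\to0$, it is $1+(L-1+o(1))/\ln(1/p)$. No policy based on marginal choice probabilities improves either expression, and a random outside option raises the ratio of every such policy to at least $L$. We then allow any purchase quantity and outside option that are independent of the product utilities. A reweighted popularity rule, computed from polynomially many sampled orders, achieves $42\,\mathrm{OPT}+\varepsilon$ with high probability, whatever the order sizes. With known piecewise-linear utility distribution functions and finitely many customer types, the problem is NP-hard and has a polynomial-time approximation scheme. **Managerial implications:** Under independent utilities, sales counts nearly suffice for homogeneous customers at high service levels. When customers differ in their readiness to buy, co-purchase data can be essential.

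*Key words:* warehouse assortment selection, multi-purchase choice, marginal choice probability, approximation algorithms

## 1. Introduction

A local warehouse can hold only part of a retailer's catalog, and one missing product is enough to split or reroute an order. Li, Lin and Liu (2024) study the marginal choice indexing (MCI) policy, which stocks the $K$ products that appear in the most orders. For general demand it can be arbitrarily bad. They prove it optimal under their multi-choice random independent utility model (MC-RIUM), provided that the utilities form a chain in first-order stochastic dominance.

That proviso is demanding. It already fails for a staple that everyone likes moderately and a novelty that a few customers love and the rest ignore. This paper asks how much of the success of popularity is due to independence alone, and what information recovers the rest. We make three contributions.

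First, we determine the price of popularity for customers with a common purchase quantity $L$ and a constant outside option. The general factor $L$ falls to $(1+o(1))\sqrt{L/\ln L}$. For fixed $L$, the ratio tends to one as the optimal miss probability vanishes, and we find the exact first-order rate. In both regimes MCI is asymptotically best among policies that see only marginal choice probabilities. A random outside option brings back the factor $L$.

Second, we show that order data remove the dependence on order size, even with random purchase quantities and outside options. Our *discounted MCI policy* repeatedly finds a product that is bought together with others unusually often, discounts the orders containing it, and reranks. It has a constant guarantee and never estimates a utility distribution.

Finally, we show that the problem with explicitly given distributions is NP-hard and admits a polynomial-time approximation scheme (PTAS).

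Section 2 reviews related work and Section 3 states the model. Sections 4–6 present the three contributions, and Section 7 concludes. Proofs are in Section EC.1.

## 2. Literature Review

### 2.1. Warehouse Assortment Selection

The closest work is Li, Lin and Liu (2024), whose demand model builds on Lin et al. (2022) and Bai et al. (2023). Shen et al. (2025) bound the fill rate of MCI in terms of the share of single-item orders. They also propose Reverse-Exclude, which repeatedly deletes the least popular products together with their orders. Our policy likewise reranks on modified data, but it selects products by co-purchases and discounts orders without deleting them.

For general demand, the guarantees that we know of deteriorate with the size of the orders or of the catalog. A union bound gives MCI the factor $L$ when orders have at most $L$ products. A heuristic based on Birkhoff–von Neumann decomposition has been announced with a ratio that also depends on the largest order size (CUHK Business School, n.d.). The problem is a form of minimum $k$-union, for which Chlamtáč et al. (2017) obtain the ratio $O(N^{1/4+\varepsilon})$. We know of no earlier constant guarantee for the MC-RIUM without stochastic dominance.

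### 2.2. Selection of Independent Random Variables

If purchase quantities are unlimited, our problem amounts to choosing independent variables with the smallest expected maximum. Eppstein and Lueker (2002) solve that problem for a fixed number of support points, and Liu (2026) gives a PTAS. Our scheme uses the enumeration and Poisson approximation techniques of this literature (Li and Yuan 2013, Segev and Singla 2021, Liu 2026). The new difficulty is that stocked and unstocked products compete for places in an order. Kleinberg and Raghu (2018) study selection by individual scores for related maximization objectives.

We also borrow three ideas. Comparison through a log-concave likelihood ratio appears in Whitt (1985). Lift is a standard measure in market basket analysis (Brin et al. 1997). Charging removed weight to a small hidden event follows the filtering method of robust statistics (Diakonikolas et al. 2016).

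## 3. Model Setting

The products $\mathcal N=\{1,\dots,N\}$ have independent utilities $U_1,\dots,U_N$ with continuous distribution functions. A customer's *type* $(U_0,Q)$ consists of an outside option and an intended purchase quantity $Q\in\{0,\dots,N\}$. The type is independent of the product utilities and otherwise arbitrary. The order $T$ consists of those of the $Q$ best products whose utility exceeds $U_0$.

For $K<N$, we study the cost form of fill rate maximization:
$$\mathrm{OPT}=\min_{|S|=K}f(S),\qquad f(S)=\mathbb P(T\not\subseteq S).$$
All ratios refer to this miss probability. We write $S^*$ for an optimal assortment and $R^*=\mathcal N\setminus S^*$.

Let $x_j=\mathbb I(j\in T)$ and $\omega_j=\mathbb E x_j$. MCI stocks the $K$ products with the largest $\omega_j$, so
$$f(S_{\rm MCI})\le\sum_{j\notin S_{\rm MCI}}\omega_j\le\sum_{j\in R^*}\omega_j=\mathbb E|T\cap R^*|.\tag{1}$$
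If orders have at most $L$ products, this is at most $L\cdot\mathrm{OPT}$.

Let $q_j(t)=\mathbb P(U_j\ge t)$, and let $X_S(t)$ count the products of $S$ with utility at least $t$. The *cutoff* $\theta_S$ is the larger of $U_0$ and the $Q$-th highest utility in $S$. The latter is read as $+\infty$ if $Q=0$ and as $-\infty$ if $Q>|S|$. Put $\theta=\theta_{\mathcal N}$ and
$$\varphi_S(t)=\mathbb P(\theta_S<t)=\mathbb P\big(U_0<t,\ X_S(t)<Q\big).$$
Then $\theta_S\le\theta$, and every purchased product has utility at least $\theta$.

**Lemma 1.** *Let $R=\mathcal N\setminus S$ be nonempty, let $V_R=\max_{j\in R}U_j$, and suppose that $\mathbb P(V_R\ge s)=\beta\in(0,1)$. Then:*

*(i) $f(S)=\mathbb E\varphi_S(V_R)$;*

*(ii) $\mathbb P(\theta<s)\le\varphi_S(s)\le f(S)/\beta$;*

*(iii) $\displaystyle\sum_{j\in R}\mathbb P(j\in T,\,U_j\ge s)\le\frac{-\ln(1-\beta)}{\beta}\,\mathbb P(T\not\subseteq S,\,V_R\ge s)$.*

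## 4. The Price of Popularity

### 4.1. Homogeneous Customers

Call an instance *$L$-homogeneous* if $Q\equiv L$ and $U_0$ is constant. For $p\in(0,1)$, let $Y_p$ be the Poisson variable whose mean $\lambda(p)$ solves $\mathbb P(Y_p<L)=p$. Define
$$\rho_L(p)=\mathbb E[L-Y_p\mid Y_p<L].$$

Popularity is misleading when a failed order lacks many products at once, because (1) then counts that order many times. Independence limits this effect.

**Proposition 1.** *In an $L$-homogeneous instance, if $f(S)\le p$ and $1<\kappa<1/p$, then*
$$\mathbb E|T\setminus S|\le\Big(\rho_L(\kappa p)+\frac1{\kappa-1}\Big)f(S).$$

The following family shows where $\rho_L$ comes from.

**Example 1.** [Staples and Novelties] Let $Q\equiv L$ and $U_0=0$. There are $r\ge L$ staples, with utilities uniform on $[1,2]$. There are $K\ge L$ novelties, with utilities uniform on $[2,3]$ with probability $\alpha$ and uniform on $[0,1]$ otherwise. A customer likes $B\sim\mathrm{Bin}(K,\alpha)$ novelties and completes the order with $(L-B)^+$ staples. The staples have total popularity $\mathbb E(L-B)^+$, yet omitting all of them costs only $\mathbb P(B<L)$. □

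A *marginal policy* is any rule, possibly randomized, that chooses $K$ products using only $(\omega_1,\dots,\omega_N)$, $K$ and $L$. Let $\Gamma^{\mathcal P}_L(p)$ be the supremum of its expected cost divided by $\mathrm{OPT}$, over $L$-homogeneous instances with $0<\mathrm{OPT}\le p$.

**Theorem 1.** *For $0<p<1$ and $1<\kappa<1/p$,*
$$\frac{1-e^{-p\rho_L(p)}}{p}\ \le\ \inf_{\mathcal P}\Gamma_L^{\mathcal P}(p)\ \le\ \Gamma_L^{\rm MCI}(p)\ \le\ \rho_L(\kappa p)+\frac1{\kappa-1},$$
*where the infimum is over marginal policies.*

These bounds meet in two natural limits.

**Corollary 1.** *Let $\Gamma_L$ denote either $\Gamma_L^{\rm MCI}$ or $\inf_{\mathcal P}\Gamma_L^{\mathcal P}$.*

*(i) As $L\to\infty$, $\ \Gamma_L(1)=(1+o(1))\sqrt{L/\ln L}$.*

*(ii) For fixed $L$, as $p\to0$, $\ \Gamma_L(p)=1+\dfrac{L-1+o(1)}{\ln(1/p)}$.*

*With $U_0$ constant, the upper bound in (ii) also holds for MCI under any fixed distribution of $Q$ on $\{0,\dots,L\}$.*

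### 4.2. A Random Outside Option

A random outside option affects all products at once, and this undoes both conclusions.

**Proposition 2.** *Let $Q\equiv L$ and allow $U_0$ to take two values. For every $p>0$, every marginal policy has worst-case ratio at least $L$ on instances with $0<\mathrm{OPT}\le p$.*

By (1), the worst-case ratio of MCI on this class is exactly $L$. Doing better requires information beyond the marginals.

## 5. The Discounted MCI Policy

We return to the full model of Section 3. The policy receives a distribution of orders, either the true one or that of a sample. We write $\hat{\mathbb E}$, $\hat{\mathbb P}$ and $\hat f$ for quantities computed under this input.

The policy maintains a set $W$ of flagged products. An order has weight $w(T)=0.9^{|T\cap W|}$, and product $j$ has *discounted popularity* $v_j=\hat{\mathbb E}[wx_j]$. Given a tolerance $\tau\ge0$, the *active* products are $\mathcal A=\{j\notin W:v_j>\tau\}$.

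**Definition 1 (Trimmed Lift).** The trimmed lift $\ell_i$ of $i\in\mathcal A$ is the least $\ell\ge0$ for which some function $z$ on orders satisfies
$$0\le z\le wx_i,\qquad\hat{\mathbb E}z\ge\tfrac34v_i,\qquad\hat{\mathbb E}[zx_j]\le\ell\,v_iv_j\quad\forall j\in\mathcal A\setminus\{i\}.\tag{2}$$

Thus $\ell_i$ is the largest lift between $i$ and another active product, after the most favorable removal of a quarter of the weight of the orders containing $i$. It is the value of a linear program.

**Algorithm 1 (Discounted MCI).** Start with $W=\emptyset$.

1. Record the $K$ products with the largest $v_j$ as a candidate assortment.
2. If $\mathcal A\ne\emptyset$, add an active product of largest trimmed lift to $W$, update the weights, and return to Step 1.
3. Output the candidate $\hat S$ with the smallest $\hat f$.

The algorithm solves at most $N^2$ linear programs, each of size polynomial in the input. Its first candidate is the MCI assortment, so it never does worse than MCI on its input.

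**Theorem 2.** *Consider any instance of the model in Section 3.*

*(i) On the true order distribution with $\tau=0$, Algorithm 1 achieves $f(\hat S)\le42\,\mathrm{OPT}$.*

*(ii) Let $\varepsilon,\delta\in(0,1)$ and $\tau=\varepsilon/(2N)$. A sample of $O\big(N^4\varepsilon^{-4}(N+\ln(1/\delta))\big)$ independent orders suffices for $f(\hat S)\le42\,\mathrm{OPT}+\varepsilon$ with probability at least $1-\delta$.*

We have not optimized the constant, which improves on (1) only for large orders. Its significance is that it depends on neither the order sizes nor the catalog. By Proposition 2, no marginal policy has such a guarantee.

The idea is that (1) overcounts mainly among customers with a low cutoff, who have total probability $O(\mathrm{OPT})$. Cutoffs are not observed. However, as long as the overcounting persists, the product of largest trimmed lift draws a constant share of its discounted popularity from those customers.

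The next lemma links lift to cutoffs. It holds for every $W$ because one product entering an order changes the order's weight by a bounded factor. This is the reason for discounting orders instead of deleting them. Let $D_s=\{U_0<s,\ X_{\mathcal N}(s)\le Q-2\}$.

**Lemma 2.** *For every $W$, distinct $i,j$ with $j\notin W$, real $s$, and $t\le+\infty$:*

*(a) $\mathbb E[wx_j]\ge q_j(t)\,\mathbb E[w;\theta\le t]$;*

*(b) $\mathbb E[wx_ix_j;\theta\ge t]\le q_j(t)\,\mathbb E[wx_i]/0.9$;*

*(c) $\mathbb E[w;U_j\ge s,\theta<t]\le q_j(s)\,\mathbb E[w;\theta<t]/0.9$;*

*(d) $\mathbb E[wx_j;U_j\ge s,\theta<s]\ge q_j(s)\,\mathbb E[w;D_s]$.*

## 6. Known Utility Distributions

Call an instance *explicit* if the distribution functions of the product utilities are piecewise linear, the type has finite support, and all data are given as rational numbers.

**Theorem 3.** *On explicit instances, minimizing $f$ (i) is NP-hard, even if $Q\equiv N$, and (ii) admits a PTAS for arbitrary type distributions.*

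When $Q\equiv N$, the function $\varphi_S$ does not depend on $S$, and Lemma 1(i) turns $f$ into an expected maximum. In general, changing the omitted set also changes the competition that it faces. The proof controls this change multiplicatively, which is necessary because $\mathrm{OPT}$ may be exponentially small.

## 7. Conclusion and Future Research Directions

Without stochastic dominance, the value of independent utilities depends on what the retailer observes. Marginal probabilities give a ratio of about $\sqrt{L/\ln L}$ for homogeneous customers and $L$ in general. Order data give a constant, and explicit distributions give $1+\varepsilon$.

The main open question is whether order data alone permit a PTAS. It would also be useful to find the exact price of popularity for small $L$, and to test discounted MCI on operational data, which we have not done.

## References

Bai Y, Feldman J, Segev D, Topaloglu H, Wagner L (2023) Assortment optimization under the multi-purchase multinomial logit choice model. *Operations Research*.

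Brin S, Motwani R, Silverstein C (1997) Beyond market baskets: Generalizing association rules to correlations. *SIGMOD*.

Chlamtáč E, Dinitz M, Makarychev Y (2017) Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*.

CUHK Business School (n.d.) Heuristics for warehouse assortment selection using Birkhoff von Neumann decomposition. Abstract, bschool.cuhk.edu.hk/?p=45202.

Diakonikolas I, Kamath G, Kane D, Li J, Moitra A, Stewart A (2016) Robust estimators in high dimensions without the computational intractability. *FOCS*.

Eppstein D, Lueker G (2002) The minimum expectation selection problem. *Random Structures & Algorithms*. arXiv:cs/0110011.

Kleinberg J, Raghu M (2018) Team performance with test scores. *ACM Transactions on Economics and Computation*.

Le Cam L (1960) An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10.

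Li J, Yuan W (2013) Stochastic combinatorial optimization via Poisson approximation. *STOC*.

Li X, Lin H, Liu F (2024) Should only popular products be stocked? Warehouse assortment selection for e-commerce companies. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0428.

Lin H, Li X, Wu L (2022) Multi-choice preferences learning and assortment recommendation in e-commerce. SSRN 4035033.

Liu Y (2026) A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Segev D, Singla S (2021) Efficient approximation schemes for stochastic probing and selection-stopping problems. arXiv:2007.13121.

Shen ZJM, Sun S, Qi Y, et al. (2025) JD.com improves fulfillment efficiency with data-driven integrated assortment planning and inventory allocation. arXiv:2509.12183.

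Whitt W (1985) Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22.

# Electronic Companion

## EC.1. Proofs of Statements

Ties involving a product utility have probability zero and are ignored.

### Proof of Lemma 1

An order meets $R$ exactly when it contains the best product of $R$, that is, when $V_R>\theta_S$. These two variables are independent, which gives (i). Since $\varphi_S$ is nondecreasing, $f(S)\ge\beta\varphi_S(s)$. Together with $\theta_S\le\theta$, this gives (ii).

For (iii), condition on $\theta_S$. Put $t=\max(s,\theta_S)$ and $u=\mathbb P(V_R\ge t)\le\beta$. The conditional value of the left side is at most
$$\sum_{j\in R}q_j(t)\le-\ln(1-u)\le\frac{-\ln(1-\beta)}{\beta}\,u,$$
where the last step uses convexity. Taking expectations gives (iii). □

### Proof of Proposition 1

*A Poisson comparison.* Let $B$ be a sum of independent Bernoulli variables with $\mathbb P(B<L)\le u<1$. We claim that
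$$\mathbb P(B\le k)\le\mathbb P(B<L)\,\mathbb P(Y_u\le k\mid Y_u<L)\qquad(0\le k<L).\tag{EC.1}$$
The case $\mathbb P(B<L)=0$ is trivial. The Poisson family has monotone likelihood ratios, so the last factor is nondecreasing in $u$. We may therefore assume that $\mathbb P(B<L)=u$.

The generating polynomial of $B$ has only real roots. By Newton's inequalities, $n!\,\mathbb P(B=n)$ is log-concave, and its support is an interval. Hence $g_n=\mathbb P(B=n)/\mathbb P(Y_u=n)$ is unimodal.

Suppose that $\mathbb P(B\le k)>\mathbb P(Y_u\le k)$. Then $g_a>1$ for some $a\le k$, and $g_b<1$ for some $k<b<L$. Unimodality gives $g_n<1$ for all $n\ge L$. This contradicts $\mathbb P(B\ge L)=\mathbb P(Y_u\ge L)$ and proves (EC.1).

*The bound.* Let $R=\mathcal N\setminus S$. Let $V^{(k)}$ be the $k$-th highest utility in $R$ and put $Z_k=\varphi_S(V^{(k)})$, with $Z_k=0$ for $k>|R|$. The $Z_k$ are the order statistics of the independent variables $\varphi_S(U_j)$, $j\in R$, and $\mathbb EZ_1=f(S)$.

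We have $|T\cap R|\ge k$ exactly when $V^{(k)}>U_0$ and $X_S(V^{(k)})\le L-k$. Put $c_k=\mathbb P(Y_{\kappa p}\le L-k\mid Y_{\kappa p}<L)$. Condition on the utilities in $R$, and apply (EC.1) when $Z_k\le\kappa p$. This gives
$$\mathbb P(|T\cap R|\ge k)\le c_kf(S)+\mathbb E[Z_k;Z_k>\kappa p].$$

Among independent events, the probability that at least $k$ occur is at most the $k$-th power of the probability that at least one occurs. To see this, reveal the events in order and restart after each occurrence. Markov's inequality gives $\mathbb P(Z_1>\kappa p)\le1/\kappa$. Therefore
$$\mathbb E[Z_k;Z_k>\kappa p]=\int_0^1\mathbb P\big(Z_k>\max(u,\kappa p)\big)\,du\le\kappa^{1-k}\int_0^1\mathbb P(Z_1>u)\,du=\kappa^{1-k}f(S).$$
Sum over $2\le k\le L$ and add $\mathbb P(|T\cap R|\ge1)=c_1f(S)$. Since $\sum_{k=1}^Lc_k=\rho_L(\kappa p)$, the result follows. □

### Proof of Theorem 1

The upper bound follows from (1) and Proposition 1 applied to $S^*$.

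For the lower bound, fix $u\in(0,p)$ and put $\Phi=u\rho_L(u)=\mathbb E(L-Y_u)^+\in(0,L)$. For large $N$, use Example 1 with $r=\lfloor N\Phi/L\rfloor$ and $K=N-r$. By continuity, we can choose $\alpha$ so that $\mathbb E(L-B)^+=Lr/N$. Every product then has marginal probability $L/N$.

As $N\to\infty$, monotonicity in $\alpha$ and the Poisson limit give $K\alpha\to\lambda(u)$. Hence
$$0<\mathrm{OPT}\le\mathbb P(B<L)=u+o(1)\le p.$$

Now relabel the products uniformly at random. The input of a marginal policy does not change, while the order becomes a uniform $L$-subset. The policy's expected cost is therefore
$$1-\binom{N-r}{L}\Big/\binom NL\ \ge\ 1-(1-r/N)^L\ \ge\ 1-e^{-\Phi}-o(1).$$
Some labeling costs at least this much. Let $N\to\infty$ and then $u\uparrow p$. □

### Proof of Corollary 1

*Part (i).* Let $Y$ be Poisson with mean $\lambda=L+c\sqrt{L\ln L}$, where $c>0$ is fixed. For $0\le k<L$,
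$$\frac{\mathbb P(Y=L-1-k)}{\mathbb P(Y=L-1)}=\prod_{i=1}^k\frac{L-i}{\lambda}\le(L/\lambda)^k.$$
The two sides agree up to a factor $1-o(1)$, uniformly for $k\le\sqrt L/(\ln L)^{1/4}$. This range carries all but a vanishing fraction of the mass and first moment of the geometric sequence. Consequently
$$\mathbb E[L-Y\mid Y<L]=\frac{1+o(1)}{1-L/\lambda}=\frac{1+o(1)}c\sqrt{L/\ln L}.$$
By Stirling's formula, $\mathbb P(Y=L-1)=L^{-1/2-c^2/2+o(1)}$, so $\mathbb P(Y<L)=L^{-c^2/2+o(1)}$.

The function $\rho_L$ is nondecreasing, again by monotone likelihood ratios. Taking $c$ on either side of $1$ shows that
$$\rho_L(p)=(1+o(1))\sqrt{L/\ln L}\quad\text{whenever }p=L^{-1/2+o(1)}.$$

Put $p_0=\sqrt{\ln L/L}$. If $\mathrm{OPT}>p_0$, every assortment has ratio at most $1/p_0$. Otherwise, Theorem 1 bounds the ratio of MCI by $\rho_L(2p_0)+1$. For the lower bound take $p=L^{-1/2}$, for which $p\rho_L(p)\to0$.

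*Part (ii).* For fixed $L$, we have $\lambda(p)\sim\ln(1/p)$ and $\rho_L(p)=1+(L-1)/\lambda(p)+O(\lambda(p)^{-2})$. Take $\kappa=\ln^2(1/p)$ in the upper bound of Theorem 1. The lower bound equals $\rho_L(p)-O(p)$.

For random $Q$, consider each $k\ge1$ in its support. Given $Q=k$, the miss probability of $S^*$ is at most $p/\mathbb P(Q=k)$. Apply Proposition 1 conditionally with the same $\kappa$, average over $k$, and use (1). □

### Proof of Proposition 2

Use the products of Example 1 with $r=L$. Let $U_0=0$ with probability $\delta$, and $U_0=2$ otherwise. A staple has marginal probability $\delta\,\mathbb E(L-B)^+/L$, and a novelty has marginal probability $\mathbb E\min(B,L)/K$. Choose $\alpha$ to make these equal. For fixed $K$ and $\delta\to0$, this gives $\alpha=(1+o(1))\delta$.

Omitting the staples shows that $0<\mathrm{OPT}\le\delta$. Each novelty is ordered alone with probability $(1+o(1))\delta$. After a uniform relabeling, a marginal policy omits $LK/(K+L)$ novelties on average. Its ratio for some labeling is thus at least $(1-o(1))LK/(K+L)$. Let $\delta\to0$ and then $K\to\infty$. □

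### Proof of Lemma 2

Condition on the type and on all utilities other than $U_j$. It suffices to prove each inequality conditionally.

Put $\theta'=\theta_{\mathcal N\setminus\{j\}}\le\theta$. Product $j$ is bought exactly when $U_j>\theta'$, and the order depends on $U_j$ only through this event. When $j$ enters, at most one product leaves. Since $j\notin W$, there is a constant $w^+$ such that $0.9w^+\le w\le w^+$ always, and $w=w^+$ when $j\in T$.

*Part (a).* If $\theta'>t$, the right side vanishes. Otherwise the left side is at least $w^+q_j(t)$, which is at least the right side.

*Parts (b) and (c).* If $g\ge0$ is nonincreasing in $U_j$, then for every $u$,
$$\mathbb E[wg;U_j\ge u]\le w^+q_j(u)\,\mathbb Eg\le q_j(u)\,\mathbb E[wg]/0.9.$$
For (b), take $g=x_i$ and $u=t$, noting that $j\in T$ and $\theta\ge t$ imply $U_j\ge t$. For (c), take $g=\mathbb I(\theta<t)$ and $u=s$.

*Part (d).* The right side vanishes unless $U_0<s$ and $X_{\mathcal N\setminus\{j\}}(s)\le Q-2$. In that case, $U_j\ge s$ implies both $j\in T$ and $\theta<s$. The left side then equals $w^+q_j(s)$, which is at least the right side. □

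### Proof of Theorem 2

Choose $s$ with $\mathbb P(V_{R^*}\ge s)=0.9$. Put $\gamma=\tau^2/10^4$ and $\bar p=\mathrm{OPT}+N\gamma$. Part (i) is the case $\tau=\gamma=0$ of the argument below.

**Step 0: sampling error.** For the analysis, attach to each sampled order its unobserved type and utilities. The weight $w$ is a convex combination of the indicators $\mathbb I(|T\cap W|\le k)$, $0\le k\le N$.

Consider the expectations in Lemma 2 for our fixed $s$, the values $f(S)$, and the probabilities $\mathbb P(\theta<s)$ and $\mathbb P(j\in T,U_j\ge s)$. Each is a convex combination of probabilities $\mathbb P(E,\theta\in I)$, where $I$ is an interval and $E$ belongs to a fixed list of $2^{O(N)}$ events.

An empirical distribution function from $n$ samples has uniform error above $u$ with probability at most $2e^{-2nu^2}$ (Massart 1990). For each $E$, apply this to the variable that equals $\theta$ on $E$ and $-\infty$ elsewhere. By a union bound, $O((N+\ln(1/\delta))/\gamma^2)$ samples make all the quantities above accurate within $\gamma$, simultaneously, with probability at least $1-\delta$. Assume that this event occurs.

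Then (a)–(d) hold under $\hat{\mathbb E}$ with additive error at most $3\gamma$, for all $W$ and $t$. Let $G$ count the products in $T\cap R^*$ with utility at least $s$. Since $\ln(10)/0.9<2.56$, Lemma 1 gives
$$\hat f(S^*)\le\bar p,\qquad\hat{\mathbb P}(\theta<s)\le\bar p/0.9,\qquad\hat{\mathbb E}G\le2.56\,\bar p.\tag{EC.2}$$

At any iteration, put
$$J=R^*\cap\mathcal A,\qquad\mu=\sum_{j\in J}v_j,\qquad m=\hat{\mathbb E}[w;D_s].$$
In Steps 1 and 2, suppose that $\mu>15\bar p$, and let $i$ be the product flagged in this iteration.

**Step 1: $\ell_i\,m\ge1/4$.** For each $j\in J$, let $z_j$ attain $\ell_j$ in (2). Put $y=\sum_{j\in J}z_j/w$. Then $0\le y\le|T\cap J|$ and $\hat{\mathbb E}[wy]\ge3\mu/4$. Since $\ell_j\le\ell_i$,
$$\hat{\mathbb E}\big[w\,((y-1)^+)^2\big]\le\hat{\mathbb E}\big[wy\,(|T\cap J|-1)\big]=\sum_{j\in J}\sum_{k\in J\setminus\{j\}}\hat{\mathbb E}[z_jx_k]\le\ell_i\mu^2.$$

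If an order contains two products with utility below $s$, then $D_s$ occurs. Hence $(y-1)^+\le G$ outside $D_s$. Moreover, $y\le(y-1)^++\mathbb I(T\not\subseteq S^*)$. By (EC.2),
$$\hat{\mathbb E}[w(y-1)^+;D_s]\ge\tfrac34\mu-3.56\,\bar p\ge\mu/2.$$
The Cauchy–Schwarz inequality now gives $\mu^2/4\le m\,\ell_i\mu^2$. In particular, $m>0$.

**Step 2: $\hat{\mathbb E}[wx_i;\theta<s]\ge v_i/21$.** We first find $t\le+\infty$ such that
$$\hat{\mathbb E}[w;\theta<t]\le4.5m\qquad\text{and}\qquad\hat{\mathbb E}[wx_i;\theta<t]\ge v_i/4.\tag{EC.3}$$
If $\hat{\mathbb E}[w;\theta<\infty]\le4.5m$, take $t=+\infty$. Otherwise $4.5m<1$, and some real $t$ satisfies
$$\hat{\mathbb E}[w;\theta<t]\le4.5m\le\hat{\mathbb E}[w;\theta\le t].$$
For $j\in\mathcal A\setminus\{i\}$, part (a) gives $q_j(t)\le(v_j+3\gamma)/(4.5m)$. Using (b) and $v_i,v_j>\tau$, we obtain
$$\hat{\mathbb E}[wx_ix_j;\theta\ge t]\le\frac{(v_j+3\gamma)v_i}{4.05m}+3\gamma\le\frac{1.001}{4.05m}\,v_iv_j.$$
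If the second inequality in (EC.3) failed, then $z=wx_i\,\hat{\mathbb P}(\theta\ge t\mid T)$ would be feasible in (2) with $\ell=1.001/(4.05m)<1/(4m)$. This contradicts Step 1, so (EC.3) holds.

Let $a=\hat{\mathbb E}[wx_i;U_i<s]$. By (EC.3) and part (c) applied to product $i$,
$$v_i/4\le a+5q_i(s)m+3\gamma.$$
If $i\in T$ and $U_i<s$, then $\theta<s$. Together with (d), this yields
$$\hat{\mathbb E}[wx_i;\theta<s]\ge a+q_i(s)m-3\gamma\ge v_i/20-3.6\gamma\ge v_i/21.$$

**Step 3: a good candidate.** Flagging $i$ lowers $\hat{\mathbb E}w$ by $0.1v_i$. While $\mu>15\bar p$, Step 2 shows that it also lowers $\hat{\mathbb E}[w;\theta<s]$ by at least $0.1v_i/21$. The latter quantity starts at no more than $\bar p/0.9$ and stays nonnegative.

Consider the first iteration with $\mu\le15\bar p$, which exists because $\mathcal A$ eventually becomes empty. At that iteration,
$$\hat{\mathbb E}[1-w]\le21\bar p/0.9\le23.4\,\bar p.$$

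We split $\sum_{j\in R^*}v_j$ into three parts. The active products contribute $\mu\le15\bar p$. The flagged products contribute at most $\hat f(S^*)\max_kk\,0.9^k\le3.5\,\bar p$. The remaining products contribute at most $N\tau$.

Let $S$ be the candidate recorded in this iteration. It minimizes $\sum_{j\notin S}v_j$, and $\mathbb I(T\not\subseteq S)\le1-w+w\sum_{j\notin S}x_j$. Hence
$$\hat f(\hat S)\le\hat f(S)\le\hat{\mathbb E}[1-w]+\sum_{j\in R^*}v_j\le42\,\bar p+N\tau.$$
Finally, $f(\hat S)\le42\,\mathrm{OPT}+43N\gamma+N\tau\le42\,\mathrm{OPT}+2N\tau$. This proves both parts. □

### Proof of Theorem 3

*Part (i).* We reduce from Clique, using a geometric weighting similar to that of Eppstein and Lueker (2002). Take a graph on $\mathcal N$ with maximum degree $d\ge1$ and a target clique size $r$. List its edges, and add singletons until every vertex lies in exactly $d$ of the resulting sets $e_1,\dots,e_m$. For $t=1,\dots,m$, let
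$$\mathbb P(U_i\le t)=2^{\,t-m-\mathbb I(i\in e_t)},\qquad\mathbb P(U_0=t)\propto2^{\,r(m-t)}.$$
The first expression is nondecreasing in $t$. Give it the values $0$ at $t=0$ and $1$ at $t=m+1$, and interpolate linearly.

Set $Q\equiv N$ and $K=N-r$. If the omitted set $R$ spans $e(R)$ edges, the fill rate is proportional to
$$\sum_{t=1}^m2^{-|e_t\cap R|}=m-\frac{dr}2+\frac{e(R)}4.$$
An optimal assortment therefore reveals whether an $r$-clique exists.

*Part (ii).* The quantities $f(S)$ and $\mathbb P(j\in T,U_j\ge t)$ are integrals of piecewise polynomials of degree at most $N$. They can be computed exactly in polynomial time by the usual recursion for Bernoulli sums. Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and put $\delta=\varepsilon^2$, $V=V_{R^*}$ and $\varphi=\varphi_{S^*}$.

*Enumeration.* Form a grid that contains, for each product and each multiple of $\delta/N$ in $[0,1]$, a point where its distribution function takes that value. The variable $V$ has mass at most $\delta$ between consecutive grid points. Hence there are grid points $t_1>\dots>t_k$, with $k\le1/\delta+2$, such that
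$$\varepsilon\le\mathbb P(V>t_1)\le2\varepsilon,\qquad\mathbb P(V\le t_k)\ge\delta,\qquad\pi_l:=\mathbb P(t_{l+1}<V\le t_l)\le2\delta$$
for all $l\le k$, where $t_{k+1}=-\infty$.

Let $\eta>0$ be a small rational depending only on $\varepsilon$, to be fixed below. Call $j$ *heavy* if $q_j(t_k)>\eta$, and *light* otherwise. Since $\sum_{j\in R^*}q_j(t_k)\le\ln(1/\delta)$, the set $H$ of heavy products in $R^*$ has at most $\ln(1/\delta)/\eta$ elements.

We enumerate the points $t_l$, the set $H$, and multiples $b_l$ of $\eta$ that lie within $\eta$ of $\sum_{j\in R^*\setminus H}q_j(t_l)$. There are polynomially many guesses for fixed $\varepsilon$. We return the best assortment found, so it suffices to analyze the correct guess.

*Rounding.* Put $a_j=\mathbb P(j\in T,U_j\ge t_1)$. Over the light products, minimize $\sum_ja_jy_j$ subject to
$$\sum_jy_j=N-K-|H|,\qquad\Big|\sum_jq_j(t_l)y_j-b_l\Big|\le\eta\quad(l\le k),\qquad0\le y\le1.$$
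The indicator of $R^*\setminus H$ is feasible. An optimal vertex has at most $k+1$ fractional coordinates, and their sum is an integer. Round up that many of them, choosing those with the smallest $a_j$, and round down the rest. Adding $H$ gives a set $R$ of size $N-K$ with
$$\sum_{j\in R}a_j\le\sum_{j\in R^*}a_j,\qquad\Big|\sum_{j\in R}q_j(t_l)-\sum_{j\in R^*}q_j(t_l)\Big|\le(k+3)\eta.$$
Let $S=\mathcal N\setminus R$.

*Stability of the cutoff.* Fix $l$, and put $B=X_{R\setminus R^*}(t_l)$ and $B^*=X_{R^*\setminus R}(t_l)$. Both involve only light products. Their means differ by at most $(k+3)\eta$, and $\mathbb EB^*\le\ln(1/\delta)$.

A sum of independent Bernoulli variables with parameters $u_j$ is within total variation distance $\sum_ju_j^2$ of the Poisson law with the same mean (Le Cam 1960). The distance between two Poisson laws is at most the difference of their means. We can thus fix $\eta$ so that $d_{\rm TV}(B,B^*)\le\delta^3$. It follows that
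$$|\mathbb P(V_R\le t_l)-\mathbb P(V\le t_l)|\le\delta^3,\qquad\mathbb P(B=0)\ge\delta-\delta^3.$$

Let $\psi(n)=\mathbb P(U_0<t_l,\ X_{S\cap S^*}(t_l)+n<Q)$, so that $0\le\psi(n)\le\psi(0)$. Then $\varphi_S(t_l)=\mathbb E\psi(B^*)$ and $\varphi(t_l)=\mathbb E\psi(B)\ge(\delta-\delta^3)\psi(0)$. Hence
$$\varphi_S(t_l)\le\varphi(t_l)+\delta^3\psi(0)\le(1+\varepsilon)\varphi(t_l).$$

*Cost.* By Lemma 1(iii) with $\beta\le2\varepsilon$,
$$\mathbb P(T\not\subseteq S,\,V_R>t_1)\le\sum_{j\in R}a_j\le\sum_{j\in R^*}a_j\le(1+4\varepsilon)\,\mathbb E[\varphi(V);V>t_1].$$
For the remaining orders,
$$\mathbb E[\varphi_S(V_R);V_R\le t_1]\le(1+\varepsilon)\sum_{l=1}^k\varphi(t_l)(\pi_l+2\delta^3)\le(1+\varepsilon)\big(\mathbb E[\varphi(V);V\le t_1]+3\delta\varphi(t_1)\big).$$
The last step uses $\sum_l\pi_l(\varphi(t_l)-\varphi(t_{l+1}))\le2\delta\varphi(t_1)$ and $2k\delta^3\le\delta$.

Lemma 1(ii) gives $\delta\varphi(t_1)\le\varepsilon\,\mathrm{OPT}$. Adding the two bounds yields $f(S)\le(1+8\varepsilon)\,\mathrm{OPT}$. □
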